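# The Width of Reasoning in Bicategories of Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterson's relational ologs are finitely presented bicategories of relations, and their subsumptions are the theorems of a regular theory. A proof about binary relations may pass through relations of higher arity. We ask how high the arity must go, or equivalently how many variables the proof needs, in the logic without product types or function symbols. For ologs without axioms we find the exact answer. A valid regular or coherent sequent with $k\ge2$ variables on the left and $l\ge 2$ on the right has a proof with $k+l-1$ variables, and this is optimal whenever $l\ge3$. In particular, five variables suffice for every valid law of the calculus of relations without complement. The bound $2m-1$ holds for regular theories of concept and role inclusions, when the axioms and the query have $m\ge 2$ variables. No bound holds in general. We construct one olog, with three-variable axioms, whose two-variable theorems need a number of variables that no computable function of their length bounds. Both lower bounds hold even for proofs in classical first-order logic.

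## 1 Introduction

Languages for knowledge representation favor relations of small arity. Description logics speak of concepts and roles, and Tarski's calculus speaks only of binary relations. Statements in these languages can be long, but they can usually be written with two or three variables, reused many times. Whether they can also be *proved* with few variables is a separate matter.

Patterson [Pat17] proposed the *relational olog*, a finitely presented bicategory of relations in the sense of Carboni and Walters [CW87], as a formalism for ontologies. His main theorem identifies regular logic as the internal language of these bicategories. Monoidal products of basic types become contexts, morphisms become formulas, and subsumptions become derivable sequents. The theorem allows contexts of any length, and so relations of any arity. We ask how far it can be localized: if an ontology and a query mention only relations of small arity, can the reasoning do the same?

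Earlier results are discouraging. No finite set of equations between binary relations axiomatizes composition, converse and intersection [FS90, HM00]. In classical logic, no fixed number of variables suffices to prove all valid three-variable sentences [HHM02]. Bicategories of relations do give a complete calculus [BSS18], but they use all arities.

We show that, in the absence of axioms, bounded arity is enough, and we determine the bound. If the two sides of a subsumption use $k$ and $l$ variables, the worst case needs exactly $k+l-1$, for all $k\ge2$ and $l\ge3$. The lengths of the two sides play no role. The upper bound extends to regular ontologies made of concept and role inclusions. For arbitrary ologs it fails as badly as possible: a single olog with three-variable axioms admits no computable bound at all.

**How to read this paper.** The main text states the results and describes the examples. Proofs are in the Appendices. We work on the logical side of Patterson's correspondence, so the proofs require no category theory.

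**Organization of paper.** Section 2 fixes the proof systems and defines width. Section 3 treats ologs without axioms, and Section 4 treats ologs with axioms. Section 5 lists some remaining questions. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Logic of bounded width

A signature consists of basic types and relation symbols. The only terms are variables. A *context* $\Gamma$ is a finite set of typed variables, and a *substitution* $\sigma:\Delta\to\Gamma$ is a type-preserving function. Formulas are identified up to renaming of bound variables.

*Regular logic* has the connectives $=,\top,\wedge,\exists$. Its rules for sequents $\Gamma\mid\alpha\vdash\beta$ are those of [Pat17, Appendix A]:

- identity and cut;
- substitution: from $\Delta\mid\alpha\vdash\beta$ infer $\Gamma\mid\alpha[\sigma]\vdash\beta[\sigma]$;
- the rules making $\top$ a greatest element and $\wedge$ a meet;
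- equality: $\alpha\vdash x=x$ and $(\underline x=\underline y)\wedge\alpha\vdash\alpha[\underline y/\underline x]$;
- the two-way rule between $\Gamma,x\mid\alpha\vdash\beta$ and $\Gamma\mid\exists x.\alpha\vdash\beta$, for $x$ not free in $\beta$;
- Frobenius: $\alpha\wedge\exists x.\beta\vdash\exists x.(\alpha\wedge\beta)$, for $x$ not free in $\alpha$.

*Coherent logic* adds $\bot$ and $\vee$, with the dual rules and distributivity. *Classical logic* further adds $\neg$, with the axioms $\alpha\wedge\neg\alpha\vdash\bot$ and $\top\vdash\alpha\vee\neg\alpha$.

We identify a relational olog with a finite regular theory presenting it. A sequent is *valid* if it holds in all set-based structures, where types may be empty. A regular sequent is derivable from a regular theory exactly when it holds in all models of that theory [Joh02, D1.5].

**Definition.** A formula has *width* at most $w$ if every subformula has at most $w$ free variables, and every subformula of the form $\exists x.\alpha$ has at most $w-1$. A sequent has width at most $w$ if both its formulas do and its context has at most $w$ variables. A derivation has width at most $w$ if all its sequents do.

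Thus a formula has width at most $w$ when it can be written with $w$ variable names. Substitution never increases the width of a formula. Categorically, a derivation of width $w$ mentions only morphisms whose domain and codomain together involve at most $w$ basic types.

*Remark.* Patterson also gives an internal language with product types. There a context can be packed into one variable, as with Tarski's pairing relations [TG87]. Counting variables then no longer measures arity, so we use the language without them.

A regular formula $\alpha$ in context $\Gamma$ has a *canonical structure* $[\alpha]$. Rename the bound variables apart. The elements are the variables of $\Gamma$ and the bound variables, modulo the equations in $\alpha$, and the relations are those listed by its atoms. By Chandra and Merlin [CM77], $\alpha$ holds under an assignment in a structure $M$ exactly when the assignment extends to a homomorphism $[\alpha]\to M$. Hence, for coherent $\beta$, the sequent $\alpha\vdash\beta$ is valid exactly when $\beta$ holds in $[\alpha]$.

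## 3 Ologs without axioms

The obvious derivation of a valid sequent $\varphi\vdash\psi$ opens all the quantifiers of $\varphi$ and then supplies witnesses for $\psi$. Its width grows with the length of $\varphi$.

We can instead keep $\varphi$ folded up as a tree, with only one node of at most $k$ variables open. We move the open node around the tree while remembering at most $l-1$ witnesses already chosen for $\psi$. The next witness is taken from the open node, so it costs no further variable.

**Theorem (upper bound).** *Let $k,l\ge2$. Let $\Gamma\mid\varphi\vdash\psi$ be a valid coherent sequent in which $|\Gamma|\le k$, $\varphi$ has width at most $k$, and $\psi$ has width at most $l$. Then it has a coherent derivation of width at most $k+l-1$. If the sequent is regular, the derivation can be taken regular.*

The bound is attained by a complete bipartite graph, read from its two sides. Take types $X_1,\dots,X_{k-1}$ and $Y_1,\dots,Y_l$, and relation symbols $R_{ai}:(X_a,Y_i)$. With $x_a:X_a$ and $y_i:Y_i$, put

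$$\varphi_{k,l}:=\exists x_1\cdots\exists x_{k-1}.\bigwedge_i\exists y_i.\bigwedge_a R_{ai}(x_a,y_i),$$

$$\psi_{k,l}:=\exists y_1\cdots\exists y_l.\bigwedge_{i<j}\bigwedge_a\exists x_a.\big(R_{ai}(x_a,y_i)\wedge R_{aj}(x_a,y_j)\big).$$

For $l\ge3$ these sentences have widths $k$ and $l$. Any witnesses for the first also witness the second.

**Theorem (lower bound).** *For $k\ge2$ and $l\ge3$, the valid regular sequent $\varphi_{k,l}\vdash\psi_{k,l}$ has no classical derivation of width at most $k+l-2$.*

The *positive calculus of relations* consists of the expressions built from basic binary relations by composition, identities, dagger, $\cap$, $\cup$, $\top$ and $\bot$. Each expression translates into a coherent formula of width at most three in a context of two variables.

**Corollary.** *Every valid subsumption in the positive calculus of relations has a coherent derivation of width at most five. Width four does not always suffice.*

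An example needing five variables, with composition written from left to right, is

$$\bigcap_{i=1}^3R_{1i}R_{2i}^\dagger\ \Longrightarrow\ \top\cdot(T_{12}\cap T_{13}T_{32})\cdot\top,\qquad T_{ij}:=R_{1i}^\dagger R_{1j}\cap R_{2i}^\dagger R_{2j}.$$

So the laws of binary relations without complement, which have no finite equational basis, all follow from finitely many rule schemes about relations of arity at most five.

**Bibliographic remarks.** The equations of Tarski's relation algebras are those provable with four variables [Mad83], and Lyndon [Lyn50] found valid laws that fail in some relation algebras. Our example for $k=l=3$ is a variant of one of these laws, so the negative half of the corollary is essentially classical. The link between formula width and treewidth is due to Kolaitis and Vardi [KV00].

The closest recent work we know is by Kalampakas [Kal26], on width-bounded derivations of equations between graph expressions. Our sequents are inequalities, witnessed by arbitrary homomorphisms, and may contain unions. An additive bound of a similar kind is known for transforming one linear layout of a graph into another [AFOW21]. To our knowledge, the sufficiency of five variables and the exact value $k+l-1$ are new.

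## 4 Ologs with axioms

### 4.1 Concept and role inclusions

**Definition.** A *concept inclusion* is a regular sequent whose context has one variable. A *role inclusion* is a regular sequent $x_1,\dots,x_n\mid\alpha\vdash R(x_1,\dots,x_n)$, where $R$ is a relation symbol.

**Theorem (inclusions).** *Let $m\ge2$, and let $\mathbb T$ be a finite theory of concept and role inclusions of width at most $m$. Every regular theorem of $\mathbb T$ of width at most $m$ has a regular derivation from $\mathbb T$ of width at most $2m-1$.*

For $m\ge3$ the bound is optimal already for the empty theory. The case $m=3$ covers description logics with intersection, existential restriction and inverse roles, together with arbitrary axioms $R_1\circ\cdots\circ R_n\sqsubseteq S$. No acyclicity condition is needed.

### 4.2 Example: Completing cubes

We now describe an olog that builds a three-dimensional lattice one point at a time. A proof may forget the interior of the part already built, but it must remember the advancing surface. That surface eventually contains a large grid.

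Let $\mathbf 1=(1,1,1)$, and let $e_J$ be the indicator vector of $J\subseteq\{1,2,3\}$. The theory $\mathbb T_\square$ has one type $X$, unary symbols $Z_1,Z_2,Z_3$, and a binary symbol $E_J$ for each nonempty $J$. Their intended meaning on $\mathbb N^3$ is

$$Z_i(p)\iff p_i=0,\qquad E_J(q,p)\iff p=q+e_J.$$

For $I\subseteq\{1,2,3\}$, take variables $x_J$ for $J\subseteq I$, and think of $x_J$ as $p-e_J$. Let $\kappa_I$ be the conjunction of the atoms

$$E_{J\setminus J'}(x_J,x_{J'})\quad(J'\subsetneq J\subseteq I),\qquad Z_i(x_J)\quad(i\notin I,\ J\subseteq I).$$

Let $\kappa_I^\circ$ be the conjunction of those that do not mention $x_\emptyset$. The eight *cube axioms* are

$$(x_J)_{\emptyset\ne J\subseteq I}\ \mid\ \kappa_I^\circ\vdash\exists x_\emptyset.\kappa_I.$$

Next we run a machine along the diagonal. Fix a deterministic two-counter machine for which it is undecidable, given $c$, whether the run from the initial state $s_0$ with counters $(c,0)$ halts [Min67]. Write $O$ for $Z_1\wedge Z_2\wedge Z_3$ and $S$ for $E_{\{1,2,3\}}$. For each state $s$, add a binary symbol $Q_s$, meaning that the configuration leads to halting. The *machine axioms* are the following, together with their analogues for the second counter.

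| Instruction at $s$ | Axiom |
|---|---|
| halt | $\top\vdash Q_s(x,y)$ |
| increment and go to $s'$ | $S(x,x')\wedge Q_{s'}(x',y)\vdash Q_s(x,y)$ |
| if zero, go to $s'$ | $O(x)\wedge Q_{s'}(x,y)\vdash Q_s(x,y)$ |
| if nonzero, decrement and go to $s'$ | $S(x',x)\wedge Q_{s'}(x',y)\vdash Q_s(x,y)$ |

Finally, put $N_0(x):=O(x)$ and $N_{c+1}(x):=\exists y.(S(y,x)\wedge N_c(y))$, and define

$$\theta_c:=\exists x.\big(N_c(x)\wedge\exists y.(O(y)\wedge Q_{s_0}(x,y))\big).$$

This sentence has width two and length linear in $c$.

**Proposition.** *The sequent $\top\vdash\theta_c$ is a theorem of $\mathbb T_\square$ exactly when the machine halts on $c$. In that case, every classical derivation of it from $\mathbb T_\square$ has width greater than $\mu(c)/2$, where $\mu(c)$ is the largest counter value in the run. This remains true if all valid regular sequents are allowed as axioms.*

The axioms of $\mathbb T_\square$ have width at most eight. Seven auxiliary types reduce this to three.

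**Theorem (no computable bound).** *There is a relational olog, with only unary and binary relation symbols and with axioms of width at most three, that has the following property. For every computable function $f$ there is a $c$ such that $\top\vdash\theta_c$ is a theorem of the olog but has no classical derivation from its axioms of width at most $f(c)$.*

**Bibliographic remarks.** Hirsch, Hodkinson and Maddux [HHM02] showed that each additional variable proves new three-variable sentences of classical logic. Here the theory is fixed, the axioms and queries are regular, and the growth exceeds every computable bound. Grid-like structure in separators of a three-dimensional lattice was studied by Berger, Dvořák and Norin [BDN18]. We need only an elementary monotone case, which we prove directly.

## 5 Conclusion and outlook

Patterson's correspondence between ologs and regular logic can be restricted to bounded arity when there are no axioms, or only concept and role inclusions. The price is essentially a doubling of the number of variables, and it cannot be lowered. For general ologs the unbounded monoidal product is indispensable, even when everything the user writes concerns binary relations.

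We have not located the boundary between these cases. In particular, we do not know whether a constant bound survives when concept and role inclusions are combined with axioms declaring roles functional. It would also be useful to have exact bounds for a measure closer to the graphical syntax, such as the number of wires in a vertical section of a string diagram.

## Appendix A. Trees and upper bounds

Put $w=k+l-1$. Until the upper bound is proved, *derivable* means derivable with width at most $w$.

We freely use weakening, reordering of conjunctions, monotonicity of the connectives, $\exists$-introduction and the converse of Frobenius. Their usual derivations need no additional width. For example, $\alpha[v/x]\vdash\exists x.\alpha$ is a substitution instance of $\alpha\vdash\exists x.\alpha$, which is derived in the context consisting of $x$ and the free variables of $\alpha$.

**Lemma (reduction).** *It suffices to prove the upper bound when $\varphi$ is regular and contains no equations.*

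*Proof.* In a context of at most $k$ variables, and for $\chi$ of width at most $w$, we can derive

$$y=x\wedge\chi[y/x]\vdash\chi.\tag{1}$$

Indeed, for fresh $z$, the equality axiom $z=x\wedge\chi[z/x]\vdash\chi$ has a context of at most $k+1\le w$ variables, and we substitute $y$ for $z$. Taking $\chi$ to be $x=y$ gives the symmetry of equality.

For each coherent $\alpha$ of width at most $k$, we now derive a sequent $\alpha\vdash\bigvee_j(\varepsilon_j\wedge\alpha_j)$ whose converse is valid. Here $\varepsilon_j$ is a conjunction of equations, and $\alpha_j$ is a regular formula of width at most $k$ without equations. All their free variables are free in $\alpha$.

The construction is by induction on $\alpha$. Atoms, $\top$, $\bot$ and $\vee$ are immediate, and $\wedge$ uses distributivity. For $\exists x.\alpha$, the rules for $\exists$ and $\vee$ let us treat each disjunct $\varepsilon\wedge\alpha'$ separately. Delete any equations $x=x$. If $\varepsilon$ equates $x$ with another variable $y$, derive $(\varepsilon\wedge\alpha')[y/x]$. Otherwise derive $\varepsilon\wedge\exists x.\alpha'$. In both cases the result is equivalent to $\exists x.(\varepsilon\wedge\alpha')$ and does not have $x$ free. For regular $\alpha$ there is one disjunct, and only regular rules are used.

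It remains to derive valid sequents $\Gamma\mid\varepsilon\wedge\varphi'\vdash\psi$, where $\varphi'$ is regular without equations. We use induction on the number of equations in $\varepsilon$ between distinct variables. If there are none, we drop $\varepsilon$. If $x=y$ is one, then $(\varepsilon\wedge\varphi')[y/x]\vdash\psi[y/x]$ is valid, and so derivable by induction. The equality axiom and symmetry give $\varepsilon\wedge\varphi'\vdash y=x\wedge\psi[y/x]$, and (1) finishes the derivation. ∎

**Definition.** Let $\varphi$ be a regular formula in context $\Gamma$, with bound variables renamed apart. Its *tree* has a root and one node for each occurrence of a quantifier, arranged by nesting. The *bag* $B_t$ of the root is $\Gamma$. The bag of the node for $\exists x.\alpha$ consists of $x$ and the free variables of $\alpha$. Each atom belongs to the node of its innermost enclosing quantifier, or to the root if there is none. We write $A_t$ for the conjunction of the atoms belonging to $t$.

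The variables of $A_t$ lie in $B_t$. The nodes whose bags contain a given variable form a nonempty connected subtree. Under the hypotheses of the theorem, every bag has at most $k$ elements.

Assume now that $\varphi$ has no equations, and let $V$ be the union of the bags. Call $Y\subseteq V$ *small* if $|Y|\le l-1$. Regard the tree as undirected, with adjacency $\sim$. For small $Y$ and $s\sim t$, define recursively

$$M_{s\to t}^Y:=\exists\big(B_s\setminus(B_t\cup Y)\big).\Big(A_s\wedge\bigwedge_{r\sim s,\ r\ne t}M^Y_{r\to s}\Big),\qquad\Phi_t^Y:=A_t\wedge\bigwedge_{s\sim t}M^Y_{s\to t}.$$

The free variables of $M^Y_{s\to t}$ lie in $(B_s\cap B_t)\cup Y$, and those of $\Phi^Y_t$ lie in $B_t\cup Y$. All these formulas have width at most $w$. Sequents with premise $\Phi_t^Y$ are taken in the context $B_t\cup Y$. At the root, $\Phi_t^\emptyset$ is $\varphi$, up to reordering conjunctions and inserting $\top$.

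**Lemma (walking).** *Let $Y$ and $Y'$ be small.*

1. *If $\chi$ has width at most $w$ and its free variables lie in $Y$, then the derivability of $\Phi_t^Y\vdash\chi$ does not depend on $t$.*
2. *If $Y'\subseteq B_t\cup Y$, then $\Phi_t^Y\vdash\Phi_t^{Y'}$ is derivable.*
3. *If $\alpha$ is an atom of $\varphi$ whose variables lie in $B_t\cup Y$, then $\Phi_t^Y\vdash\alpha$ is derivable.*

*Proof.* For part 1, let $s\sim t$ and $C=(B_s\cap B_t)\cup Y$. The formula $\Phi_s^Y$ is the conjunction of $M^Y_{t\to s}$, whose free variables lie in $C$, with the body of $M^Y_{s\to t}$. Frobenius and its converse give

$$C\ \mid\ \exists(B_s\setminus C).\Phi_s^Y\ \dashv\vdash\ M^Y_{s\to t}\wedge M^Y_{t\to s},$$

using only contexts contained in $B_s\cup Y$. So $\Phi_s^Y\vdash\chi$ is derivable exactly when $C\mid M^Y_{s\to t}\wedge M^Y_{t\to s}\vdash\chi$ is. This condition is symmetric in $s$ and $t$, and the tree is connected.

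For part 2, note that $\Phi_t^{Y'}$ involves only edges $s\to s'$ directed toward $t$. For such an edge, $B_s\cap B_t\subseteq B_{s'}$. Removing the elements of $B_t$ from $Y'$ therefore leaves $\Phi_t^{Y'}$ unchanged, and we may assume $Y'\subseteq Y$.

We derive $M^Y_{s\to s'}\vdash M^{Y'}_{s\to s'}$ by induction from the leaves. In the context $B_s\cup Y$, the first body entails the second by induction, and the second body entails $M^{Y'}_{s\to s'}$ by $\exists$-introduction. The variables in $B_s\setminus(B_{s'}\cup Y)$ are not free in that conclusion, so the $\exists$ rule quantifies them on the left. Taking conjunctions at $t$ proves the claim.

For part 3, let $\alpha$ belong to $s_0$, and let $s_0,\dots,s_j=t$ be the path to $t$. The variables of $\alpha$ lie in $(B_{s_0}\cap B_t)\cup Y$, and hence in every $B_{s_i}\cup Y$. None of them is quantified along the path. The $\exists$ rule gives $M^Y_{s_i\to s_{i+1}}\vdash\alpha$ for $i=0,\dots,j-1$ in turn, and the claim follows. ∎

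*Proof of the upper bound.* The structure $[\varphi]$ has universe $V$. We prove the following claim by induction on the subformulas $\chi$ of $\psi$.

> Let $t$ be a node and $Y$ a small set. Let $g$ assign elements of $B_t\cup Y$ to the free variables of $\chi$. If $\chi$ holds in $[\varphi]$ under $g$, then $\Phi_t^Y\vdash\chi[g]$ is derivable.

Relational atoms are covered by part 3 of the lemma. A true equation becomes $v=v$. The cases $\top$ and $\wedge$ are immediate, $\bot$ cannot hold, and for $\vee$ we choose a true disjunct.

Let $\chi=\exists z.\chi'$, and let $Y'$ be the image of $g$. It is small, because $\psi$ has width at most $l$. Choose a witness $v\in V$ for $z$ and a node $s$ with $v\in B_s$. By induction, $\Phi_s^{Y'}\vdash\chi'[g,v/z]$ is derivable, and hence so is $\Phi_s^{Y'}\vdash\chi[g]$. Part 1 gives $\Phi_t^{Y'}\vdash\chi[g]$. Part 2 and cut give $\Phi_t^Y\vdash\chi[g]$.

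Since the original sequent is valid, $\psi$ holds in $[\varphi]$. Apply the claim at the root, with $Y=\emptyset$ and $g$ the inclusion. ∎

*Proof of the theorem on inclusions.* An *unfolding* of a regular formula is obtained by finitely many replacements of an atom $R(\underline y)$ by $\alpha[\underline y/\underline x]$, where $\alpha\vdash R(\underline x)$ is a role inclusion of $\mathbb T$. A replacement introduces no free variable. So if $\beta$ has width at most $m$, then so does every unfolding $\beta'$, and monotonicity gives a derivation of $\beta'\vdash\beta$ of width at most $m$.

Write $A^*$ for the closure of a structure $A$ under the role inclusions. By induction on the steps of the closure, if $\beta$ holds in $A^*$ under an assignment, then some unfolding of $\beta$ holds in $A$ under that assignment.

Let $\Gamma\mid\varphi\vdash\psi$ be the theorem to be derived. We define formulas $\varphi_0=\varphi,\varphi_1,\dots$ as follows. Suppose that $\alpha\vdash\beta$ is a concept inclusion, and $v$ is a context variable or bound variable of $\varphi_i$ such that $\alpha(v)$ holds in $[\varphi_i]^*$. Form $\varphi_{i+1}$ by inserting the conjunct $\beta(v)$ directly under the quantifier for $v$, or at the top if $v\in\Gamma$. The width remains at most $m$. Arrange that every applicable pair of an axiom and a variable is eventually treated.

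Each sequent $\varphi_i\vdash\varphi_{i+1}$ has a derivation of width at most $2m-1$. To see this, choose an unfolding $\alpha'$ with $\alpha'(v)$ true in $[\varphi_i]$, and form $\varphi_i'$ by inserting $\alpha'(v)$ in place of $\beta(v)$. Then $\varphi_i\vdash\varphi_i'$ is valid, so the upper bound applies to it. The sequent $\varphi_i'\vdash\varphi_{i+1}$ follows from $\alpha'\vdash\alpha\vdash\beta$ by monotonicity.

A regular formula that holds in the colimit of the structures $[\varphi_i]^*$ holds at some finite stage. The colimit is therefore a model of $\mathbb T$. It satisfies $\varphi$, and hence $\psi$, at the images of the context variables. So some unfolding $\psi'$ holds in some $[\varphi_i]$. The upper bound applies to the valid sequent $\varphi_i\vdash\psi'$, and cuts give $\varphi\vdash\varphi_i\vdash\psi'\vdash\psi$. ∎

## Appendix B. Local models and lower bounds

Both lower bounds use a semantics that sees only $w$ elements at a time. It is a truncated form of the type-space functors of [Ben03], and is close to the bases and hyperbases of algebraic logic [Mad83, HH02].

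**Definition.** A *local model* of width $w$ has a set $P(\Gamma)$ of *points* for each context with $|\Gamma|\le w$. For each substitution $\sigma:\Delta\to\Gamma$ between such contexts, it has a restriction map $p\mapsto p|\sigma$ from $P(\Gamma)$ to $P(\Delta)$, functorially in $\sigma$. For an inclusion we write $p|\Delta$. It also specifies which atomic formulas hold at each point. We require:

- **(L1)** For atomic $\alpha$, we have $p\models\alpha[\sigma]$ if and only if $p|\sigma\models\alpha$.
- **(L2)** Always $p\models x=x$. If $p\models\sigma(z)=\sigma'(z)$ for all $z$, then $p|\sigma=p|\sigma'$.
- **(L3)** Let $\sigma:\Delta\to\Gamma$ with $|\Delta|,|\Gamma|<w$, and let $x$ be fresh. If $p\in P(\Gamma)$ and $q\in P(\Delta,x)$ satisfy $p|\sigma=q|\Delta$, then some $r\in P(\Gamma,x)$ has $r|\Gamma=p$ and $r|(\sigma,x)=q$. Here $(\sigma,x)$ extends $\sigma$ by fixing $x$.

Satisfaction extends to classical formulas of width at most $w$. The propositional connectives are read as usual. If $\Delta$ is the set of free variables of $\exists x.\alpha$, then $p\models\exists x.\alpha$ means that some $q\in P(\Delta,x)$ has $q|\Delta=p|\Delta$ and $q\models\alpha$. A sequent *holds* if every point of its context that satisfies the premise satisfies the conclusion.

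**Lemma (soundness).** *If the nonlogical axioms used in a classical derivation of width at most $w$ hold in a local model of width $w$, then so does its conclusion.*

*Proof.* Condition (L1) extends to all formulas by induction. For $\exists x.\alpha$, restrict $\sigma$ to a surjection from the free variables of this formula onto their image. A witness for $(\exists x.\alpha)[\sigma]$ at $p$ restricts along $(\sigma,x)$ to a witness for $\exists x.\alpha$ at $p|\sigma$, and (L3) gives the converse. This validates substitution and, with (L2), the equality axioms.

If $|\Gamma|<w$, then (L3) also shows that $p\in P(\Gamma)$ satisfies $\exists x.\alpha$ exactly when some point of $P(\Gamma,x)$ restricting to $p$ satisfies $\alpha$. This validates the $\exists$ rule. It also validates Frobenius, after restriction to the free variables of that axiom, of which there are fewer than $w$. The propositional rules hold pointwise. ∎

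### B.1 The bipartite example

*Proof of the lower bound.* Let $w=k+l-2$. A *scene* is a finite structure for the signature of Section 3, together with a label in $\{0,1,\dots,k-1\}$ for each unordered pair of distinct elements of the types $Y_1,\dots,Y_l$. We call these the $Y$-elements. We require:

- (a) if a pair has label $a\ge1$, then no element of type $X_a$ is related to both its members;
- (b) there are no $l$ distinct $Y$-elements all of whose pairs have label $0$.

Let $P(\Gamma)$ consist of the isomorphism classes of scenes equipped with a type-preserving surjection from $\Gamma$. Restriction takes induced subscenes, and atoms are evaluated in the scene. Conditions (L1) and (L2) are clear.

For (L3), if $q$ sends $x$ to the same element as some $z\in\Delta$, let $r$ send $x$ to the element named by $\sigma(z)$. Otherwise we have a scene $C$ with fewer than $w$ elements, a subscene $C_0$, and a scene $C_0\cup\{v\}$ with $v$ new. We need a scene on $C\cup\{v\}$ extending both. By adding the elements of $C\setminus C_0$ one at a time, we may assume that $C=C_0\cup\{u\}$, where $|C_0|\le k+l-4$. Only the pair $u,v$ is undecided, and any violation of (a) or (b) must involve both elements.

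If $u$ and $v$ are not both $Y$-elements, leave them unrelated. If both are $Y$-elements and some type $X_a$ is absent from $C_0$, label the pair $a$. In the remaining case $C_0$ has at least $k-1$ elements of the types $X_a$, and so at most $l-3$ $Y$-elements. Label the pair $0$. There are then at most $l-1$ $Y$-elements in all. None of the three cases creates a violation.

The sentence $\varphi_{k,l}$ holds at the unique point of $P(\emptyset)$. Take the scene consisting of $x_1,\dots,x_{k-1}$. For each $i$, adding one element $y_i$ related to all of them gives a scene.

Suppose that $\psi_{k,l}$ held. Some scene on $y_1,\dots,y_l$ would satisfy its body. These elements have different types, so they are distinct, and by (b) some pair $y_i,y_j$ has a label $a\ge1$. The conjunct indexed by $i,j,a$ extends this labeled pair by a common neighbor of type $X_a$, contrary to (a). By soundness, the sequent has no derivation of width at most $w$. ∎

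The same model, with $k=l=3$, refutes the subsumption displayed after the corollary. Its left side holds at the scene $\{x_1,x_2\}$. Its right side would give a scene on $y_1,y_2,y_3$ satisfying $T_{12}$, $T_{13}$ and $T_{32}$, which we have just excluded.

### B.2 Local models from safe sentences

**Lemma (safety).** *Let $\mathbb T$ be a regular theory. Suppose that some regular sentences of width at most $w$ are designated as safe, and that:*

- **(S0)** *$\top$ is safe;*
- **(S1)** *if $\gamma$ is safe and $\gamma\vdash\gamma'$ is valid, where $\gamma'$ is a regular sentence of width at most $w$, then $\gamma'$ is safe;*
- **(S2)** *for every axiom $\Gamma\mid\alpha\vdash\beta$ of $\mathbb T$ and every regular $\gamma$ in context $\Gamma$, both of width at most $w$, if $\exists\Gamma.(\gamma\wedge\alpha)$ is safe then so is $\exists\Gamma.(\gamma\wedge\beta)$.*

*Let $\theta$ be a regular sentence. If $\top\vdash\theta$ has a classical derivation of width at most $w$ from $\mathbb T$ and valid regular sequents, then $\theta$ is safe.*

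*Proof.* Consider sets of regular formulas of width at most $w$ in a context $\Gamma$ with $|\Gamma|\le w$. Call such a set *consistent* if $\exists\Gamma.\gamma$ is safe for every finite conjunction $\gamma$ of its members. Let $P(\Gamma)$ consist of the maximal consistent sets. Every consistent set extends to one, so $P(\emptyset)\ne\emptyset$ by (S0). By (S1), each $p\in P(\Gamma)$ is closed under conjunction and valid consequence, and

$$\delta\in p\iff\exists\Gamma.(\gamma\wedge\delta)\text{ is safe for all }\gamma\in p.\tag{2}$$

For $\sigma:\Delta\to\Gamma$, put $p|\sigma=\{\delta:\delta[\sigma]\in p\}$. This set is consistent by (S1). To see that it is maximal, choose a section $\tau:\sigma(\Delta)\to\Delta$ of $\sigma$, and for $\gamma\in p$ put

$$\gamma':=\big(\exists(\Gamma\setminus\sigma(\Delta)).\gamma\big)[\tau]\wedge\bigwedge_{z\in\Delta}z=\tau(\sigma(z)).$$

This formula has width at most $w$, and $\gamma\vdash\gamma'[\sigma]$ is valid, so $\gamma'\in p|\sigma$. Moreover, $\exists\Delta.(\gamma'\wedge\delta)$ is equivalent to $\exists\Gamma.(\gamma\wedge\delta[\sigma])$. Hence, if $\delta$ is consistent with $p|\sigma$, then $\delta[\sigma]\in p$ by (2).

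Declare an atom true at $p$ when it belongs to $p$. Functoriality and (L1) are immediate, and (L2) follows from closure under valid consequence. In the situation of (L3), each $\delta\in q$ gives $\exists x.\delta\in q|\Delta=p|\sigma$, so $\exists x.\delta[\sigma,x]\in p$. Therefore $p\cup\{\delta[\sigma,x]:\delta\in q\}$ is consistent in the context $\Gamma,x$. Any maximal extension restricts to $p$ and $q$, since these are maximal. We thus have a local model.

By induction, a regular formula holds at $p$ exactly when it belongs to $p$. The only case to check is $\exists x.\alpha$, with free variables $\Delta$. A witness $q$ contains $\alpha$ and hence $\exists x.\alpha$, which then lies in $q|\Delta=p|\Delta$. Conversely, if $\exists x.\alpha\in p$, then $(p|\Delta)\cup\{\alpha\}$ is consistent in the context $\Delta,x$, and a maximal extension is a witness.

Valid regular sequents of width at most $w$ therefore hold in the model. So do the axioms of $\mathbb T$ of that width, by (S2) and (2). By soundness, $\theta$ belongs to a point of $P(\emptyset)$, and so it is safe. ∎

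### B.3 The cube olog

Fix $w\ge2$ and put $n=2w-1$. Let $\mathbf N_n$ be the structure on $\{p\in\mathbb N^3:p\not\ge n\mathbf 1\}$ with the intended relations $Z_i$ and $E_J$, and with the least relations $Q_s$ that satisfy the machine axioms. Points are ordered coordinatewise.

Let $K=\{0,\dots,n\}^3$. For $p\in K$, put

$$C(p)=\{q\in\mathbb N^3:p-\mathbf 1\le q\le p\},\qquad p^+=\min(p+\mathbf 1,\,n\mathbf 1),$$

where the minimum is taken coordinatewise. The *surface* of a nonempty up-set $U$ of $K$ is

$$\Sigma_U=\{q\in K\setminus U:q^+\in U\}=\Big(\bigcup_{u\in U}C(u)\Big)\setminus U,$$

with the induced relations $E_J$. Every edge $E_J(q,p)$ of $\Sigma_U$ lies within some $C(u)$ with $u\in U$, namely $C(q^+)$. Call a nonempty up-set $U$ *shallow* if $w\mathbf 1\notin U$.

**Lemma (grid).** *If $w\mathbf 1\in U$ and $(w-1)\mathbf 1\notin U$, then the underlying graph of $\Sigma_U$ contains the $w\times w$ grid as a subgraph.*

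*Proof.* Let $0\le a,b\le w-1$. The point $(a,b,0)$ lies below $(w-1)\mathbf 1$, so it is not in $U$. The point $(a,b,0)+w\mathbf 1$ lies in $K$ and above $w\mathbf 1$, so it is in $U$. Let $d(a,b)$ be the largest $d<w$ with $(a,b,0)+d\mathbf 1\notin U$. The points $q(a,b)=(a,b,0)+d(a,b)\mathbf 1$ are distinct elements of $\Sigma_U$.

Since $U$ is an up-set, $d(a,b)-1\le d(a+1,b)\le d(a,b)$. So $q(a+1,b)-q(a,b)$ is $e_{\{1\}}$ or $-e_{\{2,3\}}$, and the two points are adjacent. The same argument applies to $b$. ∎

Let $h:A\to\mathbf N_n$ be a homomorphism. A *lift* of $\Sigma_U$ is a map $\lambda:\Sigma_U\to A$ that preserves the relations $E_J$ and satisfies $h(\lambda(q))=q$. Lifts are injective.

**Definition.** A structure $A$ is *good* if it has a homomorphism to $\mathbf N_n$ for which no surface of a shallow up-set has a lift. A regular sentence of width at most $w$ is *safe* if its canonical structure is good.

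**Lemma (cubes).** *These sentences satisfy (S0)–(S2) for $\mathbb T_\square$.*

*Proof.* If $U$ is shallow, a maximal element of $K\setminus U$ lies in $\Sigma_U$. So the empty structure is good, which is (S0). Any structure that maps homomorphically to a good structure is good, because lifts can be pushed forward. This gives (S1).

For (S2), let $A=[\exists\Gamma.(\gamma\wedge\alpha)]$ be good, as witnessed by $h$. The tree of Appendix A gives a tree decomposition of $A$ with bags of size at most $w$. Equations cause no difficulty, since each identifies two variables of a common bag. So $A$ has treewidth at most $w-1$. The $w\times w$ grid has treewidth $w$ [Bod98], and is therefore not a subgraph of $A$.

It suffices to extend $A$ to a good structure $A'$ in which $\beta$ holds at the elements named by $\Gamma$, since $[\exists\Gamma.(\gamma\wedge\beta)]$ then maps to $A'$. For a machine axiom, add the required atom $Q_s$. The map $h$ remains a homomorphism, and lifts are unaffected.

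Consider the cube axiom for $I$, and let $a_J\in A$ be the element named by $x_J$. Since $\kappa_I^\circ$ holds, there is a unique $p\in\mathbb N^3$ with support $I$ such that $h(a_J)=p-e_J$ for all nonempty $J\subseteq I$. Form $A'$ by adding a new element $a_\emptyset$ and the atoms of $\kappa_I$ that mention it.

We first check that $p\in\mathbf N_n$. If $p\ge n\mathbf 1$, then $p=n\mathbf 1$, because each $p-e_{\{i\}}$ lies in $\mathbf N_n$. But then $p-e_J\mapsto a_J$ is a lift of the surface of the shallow up-set $\{n\mathbf 1\}$, which is impossible. So $h$ extends to $A'$ by $h(a_\emptyset)=p$.

Suppose that $\lambda$ lifts $\Sigma_U$ to $A'$, with $U$ shallow. It must use the new element, so $p\in\Sigma_U$ and $\lambda(p)=a_\emptyset$.

We claim that $U'=U\cup\{p\}$ is an up-set. Otherwise some $p+e_{\{i\}}$ lies in $K\setminus U$. It then lies in $\Sigma_U$, because $(p+e_{\{i\}})^+\ge p^+\in U$. This would give $a_\emptyset$ an outgoing edge, and it has none.

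Now $\Sigma_{U'}=(\Sigma_U\cup C(p))\setminus\{p\}$. Define $\lambda':\Sigma_{U'}\to A$ to be $\lambda$ on $\Sigma_U\setminus\{p\}$, and $p-e_J\mapsto a_J$ on $C(p)\setminus\{p\}$. The two definitions agree on the overlap, because $a_J$ is the only $E_J$-predecessor of $a_\emptyset$. Each edge of $\Sigma_{U'}$ lies in some $C(u)$ with $u\in U'$, and hence within one of the two parts. So $\lambda'$ is a lift to $A$.

By the choice of $h$, the up-set $U'$ is not shallow, and so $p=w\mathbf 1$. Also $(w-1)\mathbf 1\notin U'$, since $U$ is a shallow up-set. By the grid lemma, $\lambda'$ embeds the $w\times w$ grid in $A$. This is a contradiction, so $A'$ is good. ∎

*Proof of the proposition.* The intended structure on $\mathbb N^3$, with the least relations $Q_s$ satisfying the machine axioms, is a model of $\mathbb T_\square$. If $Q_s(a\mathbf 1,b\mathbf 1)$ holds there, then the run from $(s,a,b)$ halts, by induction on the generation of that fact. So $\theta_c$ is a theorem only if the machine halts on $c$.

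Conversely, every model of the cube axioms receives a map from $\mathbb N^3$ preserving the $Z_i$ and $E_J$. Define it by induction on the coordinate sum, applying at $p$ the axiom indexed by the support of $p$. If the machine halts on $c$, then applying the machine axioms backward along the run shows that $\theta_c$ holds in every model of $\mathbb T_\square$. By completeness, it is a theorem.

Suppose that $\top\vdash\theta_c$ has a derivation of width $w$ of the kind allowed in the proposition. Necessarily $w\ge2$. By the safety and cubes lemmas, $\theta_c$ is safe, so it holds in $\mathbf N_n$. The induction of the first paragraph, carried out in $\mathbf N_n$, shows that all counter values in the run are less than $n$. Thus $\mu(c)<2w-1$. ∎

*Proof that there is no computable bound.* Put $X^{(1)}=X$, and add types $X^{(2)},\dots,X^{(8)}$ with relation symbols $\pi_j:(X^{(j+1)},X^{(j)})$ and $\rho_j:(X^{(j+1)},X)$. Add axioms saying that these relations are total and single-valued, together with

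$$a,b\mid\top\vdash\exists u.(\pi_j(u,a)\wedge\rho_j(u,b)),$$

$$u,v\mid\exists a.(\pi_j(u,a)\wedge\pi_j(v,a))\wedge\exists b.(\rho_j(u,b)\wedge\rho_j(v,b))\vdash u=v.$$

These axioms have width at most three, and they make $X^{(j)}$ the $j$th power of $X$.

Each coordinate projection is a composite of the new relations. An atom about coordinates of $u$ can therefore be written as a formula of width at most three whose only free variable is $u$. For $I\ne\emptyset$ and $j=2^{|I|}-1$, replace the cube axiom by

$$u:X^{(j)}\mid\kappa_I^\circ(u)\vdash\exists v.(\pi_j(v,u)\wedge\kappa_I(v)),$$

where $x_\emptyset$ is the last coordinate of $v$. Keep the other axioms. The resulting olog has axioms of width at most three. Up to isomorphism, its models are those of $\mathbb T_\square$ with these powers added. So it proves $\theta_c$ exactly when the machine halts on $c$.

Take a classical derivation of $\top\vdash\theta_c$ of width $w$ in this olog. Replace each variable of type $X^{(j)}$ by $j$ variables of type $X$, and replace $\pi_j$, $\rho_j$ and equality by the corresponding conjunctions of equations. The quantifier rule and Frobenius become their iterated forms, and the other rules are preserved. The product axioms become valid regular sequents. Each new cube axiom becomes the old one, up to logical equivalence of each side. We obtain a derivation of width at most $8w$ from $\mathbb T_\square$ and valid regular sequents. By the proposition, $\mu(c)<16w$.

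If a computable function $f$ bounded the necessary width, every halting run would keep its counters below $16f(c)$. We could then decide halting by simulating the machine until it halts, reaches that bound, or repeats a configuration. This contradicts the choice of the machine. ∎
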